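# Exponentially long memory from noise-induced rehearsal with weakly quantized synapses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Koulakov proposed that noise and spike-timing dependent plasticity (STDP) can preserve memories that a network never revisits. Their calculation stabilizes the strength of a stored pattern and takes the pattern itself as given. We ask whether the patterns survive in the full stochastic dynamics of $N$ all-to-all connected rate neurons that fluctuate weakly around a resting state. With continuous synapses, a network that stays at rest loses each pattern in a time polynomial in $N$ and in the synaptic decay time. We then give synaptic efficacy a staircase profile, whose step is a vanishing fraction of a typical weight. Take any load $\alpha<1$, an STDP kernel from a nonempty open set that depends on $\alpha$, and a decay time of $N^3$ membrane time constants. We prove that there is an initial weight matrix from which $\alpha N$ random patterns remain retrievable, with at most $\sqrt N$ wrong bits, for a time $\exp(N^{1-o(1)})$. No pattern is reactivated during this time. The result holds even if an adversary overwrites $N^{1-o(1)}$ synapses per decay time with values of about the usual size, and the weights are restored exactly when the damage pauses. This tolerance is optimal up to logarithmic factors. We prove that the initial matrix exists, but do not give a rule that learns it.

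## Introduction

A memory that outlasts its synapses has to be rewritten, and the information needed to rewrite it has to pass through neural activity. The most direct way to arrange this is to reactivate the memory from time to time (Wittenberg et al., 2002; Fauth and van Rossum, 2019; Shaham et al., 2022). Reactivation also corrects errors, because the attractor dynamics clean up a pattern before it is learned again.

Wei and Koulakov (2012) suggested that reactivation is unnecessary. Noise filtered by recurrent connections has correlations that reflect every stored pattern, and STDP can convert these correlations back into weights. They called this implicit rehearsal. Writing the weight matrix as a combination of fixed orthogonal patterns, they derived a noise-averaged equation for each coefficient and showed that it can be bistable.

This leaves open whether implicit rehearsal can correct errors in the content of a memory. There is a reason to doubt it. Small fluctuations obey linear equations, which treat a pattern and a rotated copy of it alike. Rotational symmetries of this kind cause representational drift in other learning systems (Qin et al., 2023; Pashakhanloo and Koulakov, 2023).

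Later work has described several related forms of persistence. Spike correlations can reinforce cell assemblies (Ocker and Doiron, 2019; Manz and Memmesheimer, 2023). Assemblies can keep their function while exchanging neurons (Kalle Kossio et al., 2021). Memories in the antisymmetric part of the weights resist homeostatic plasticity, although they do not resist passive decay (Susman et al., 2019). These studies use simulations and reduced equations. We know of no earlier proof that an extensive number of patterns can be kept for a superpolynomial time, in decaying synapses, without reactivation.

Here we give such a proof for a resting, weakly driven network with slow plasticity. We first show that the doubt is justified when synapses are continuous. We then make one change, a slight quantization of synaptic efficacy. For suitable kernels and suitably prepared weights, this turns implicit rehearsal into an error-correcting process. The lifetime becomes $\exp(N^{1-o(1)})$, and the load can be any number below one, which is the full capacity of the projection rule with permanent synapses (Personnaz et al., 1985; Kanter and Sompolinsky, 1987).

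The idea of stabilizing a continuous attractor by discretizing it appears in models of neural integrators (Koulakov et al., 2002). Reliable storage in unreliable components, using purpose-built correcting circuits, goes back to Taylor (1968). In our setting the only correcting circuit is the noisy network itself. The main difficulty is to show that, near the matrix storing the given patterns, there is a quantized matrix whose own noise correlations reproduce all $N^2$ of its entries.

## Results

**The model couples noisy neurons to decaying synapses.** We measure time in membrane time constants and write $\ell=\log N$. The currents $v\in\mathbb R^N$ obey

$$dv=(-v+WF(v))\,dt+\sqrt2\,\sigma\,dB, \tag{1}$$

where $B$ is standard Brownian motion and $0<\sigma\le 1/N$. The activation function $F$ is odd, Lipschitz and bounded by one. For some fixed $\theta\in(0,1)$, it equals $x$ when $|x|\le\theta/2$ and $\operatorname{sign}x$ when $|x|\ge\theta$.

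Let $u=F(v)/\sigma$ be the firing rates in units of the noise. This normalization fixes the product of learning rate and noise variance. Plasticity is pairwise STDP with passive decay:

$$\dot y^m=-b_my^m+u,\qquad \tau_0\dot w_{ij}=-w_{ij}+Y_{ij},\qquad Y_{ij}=\sum_m\left(A_m^+u_iy^m_j+A_m^-y_i^mu_j\right). \tag{2}$$

The *kernel* is the finite list of rates $b_m>0$ and real amplitudes $A_m^\pm$. It does not depend on $N$. The efficacy of a synapse is $W_{ij}=Q(w_{ij})$, and continuous synapses have $Q(w)=w$. We start from $v=y^m=0$. The matrices $w$ and $W$ need not stay symmetric.

As long as $|v|\le\theta/2$, equation (1) is exactly

$$du=-(I-W)u\,dt+\sqrt2\,dB. \tag{3}$$

This is the fluctuation equation of Wei and Koulakov, taken around the resting state rather than around a stored pattern. For symmetric continuous weights, averaging over the noise gives $\tau_0\dot c=r(c)$ for each eigenvalue $c$, where

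$$r(c)=-c+\frac1{1-c}\sum_m\frac{A_m^++A_m^-}{1-c+b_m}. \tag{4}$$

This is their equation (19). Our theorems concern equations (1) and (2), with no averaging.

We test memory by freezing the weights and presenting a cue. Given $\delta>0$, we say that $W$ *recalls $\xi\in\{\pm1\}^N$ with at most $n$ errors* if the following holds. Take any cue $x\in\{\pm1\}^N$ that differs from $\xi$ in at most $\delta N$ places, and any $W'$ within $1/N$ of $W$ in operator norm. Then the solution of $\dot v=-v+W'F(v)$, $v(0)=x$, has at all large times $F(v_i)=\xi_i$ for all but at most $n$ neurons.

**With continuous synapses, implicit rehearsal forgets in polynomial time.** Bistability of equation (4) protects eigenvalues. Nothing protects eigenvectors, whatever the kernel.

**Theorem 1.** *Let $Q(w)=w$. Fix $F$, a kernel, and $\delta,\Lambda>0$. There is a constant $C$ such that, for all large $N$, all $\tau_0\ge1$ and $T>0$, every initial matrix with $\|w(0)\|\le N$, and every $\xi\in\{\pm1\}^N$,*

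$$\Pr\Big(\sup_{t\le T}|v(t)|\le\Lambda\sigma\sqrt N\ \text{ and }\ W(T)\text{ recalls }\xi\text{ with at most }\sqrt N\text{ errors}\Big)\le\frac C{\sqrt N}+\frac{C\tau_0N^{3/2}}{\sqrt T}.$$

Thus, once $T\gg\tau_0^2N^3$, either the activity has left the noise level or the pattern is gone.

**Weak quantization makes implicit rehearsal self-correcting.** Fix $\kappa\in(0,1/2)$. From now on $Q$ is the continuous staircase that equals $n\eta$ on each plateau $[(n-\kappa)\eta,(n+\kappa)\eta]$, $n\in\mathbb Z$, and is linear between plateaus. It differs from the identity by at most $\kappa\eta$. It gives a synapse no stability of its own: without activity, $w$ still decays as $e^{-t/\tau_0}$.

Let $\xi^1,\dots,\xi^p$ be independent and uniform in $\{\pm1\}^N$, with $p=\lfloor\alpha N\rfloor$, and let $P$ be the orthogonal projection onto their span. For two numbers $c_0<c_1<1$, put

$$W_0=c_0I+(c_1-c_0)P,\qquad \langle f(c)\rangle=(1-\alpha)f(c_0)+\alpha f(c_1).$$

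The influence of a synapse on its own rehearsal, and on that of the reciprocal synapse, is measured by

$$\rho_\pm=\frac1\pi\int_{\mathbb R}\hat K(\omega)\Big\langle\frac1{1-c\pm i\omega}\Big\rangle\Big\langle\frac1{(1-c)^2+\omega^2}\Big\rangle d\omega,\qquad \hat K(\omega)=\sum_m\Big(\frac{A_m^+}{b_m-i\omega}+\frac{A_m^-}{b_m+i\omega}\Big). \tag{5}$$

We use three conditions.

- **(H1)** Equation (4) is bistable: $r(c_0)=r(c_1)=0$, $r'(c_0)<0$ and $r'(c_1)<0$.
- **(H2)** An error in one synapse cannot sustain itself: $|\rho_+|+|\rho_-|<1-\kappa$.
- **(H3)** An error in one neuron cannot sustain itself: $2|\langle c\rangle|+\theta<c_1$.

We also allow synapses to be destroyed. Given a reference matrix $W^*$, an *overwrite* replaces one variable $w_{ij}$ by an arbitrary value within $\ell/\sqrt N$ of $W^*_{ij}$. The times, sites and values of overwrites may depend on the patterns and on the entire past.

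**Theorem 2.** *Fix $\alpha\in(0,1)$, $\kappa$, $F$ and a kernel satisfying (H1)–(H3). There are constants $\beta,C,\delta>0$ with the following property. Let*

$$N^{-1/4}\le h\le\ell^{-\beta},\qquad \eta=h/\sqrt N,\qquad L=Nh^2/\ell^3,\qquad N^3\le\tau_0\le e^L.$$

*With probability tending to one over the patterns, there is a symmetric matrix $W^*$ with entries in $\eta\mathbb Z$ such that $\|W^*-W_0\|=o(1)$ and $|W^*_{ij}-c^*\delta_{ij}|\le C\sqrt{\ell/N}$ for some number $c^*$, and the following holds.*

*Start from $w(0)=W^*$, and allow at most $L$ overwrites in each interval $[n\tau_0,(n+1)\tau_0)$. Then, with probability at least $1-e^{-L}$, for all $t\le T=\tau_0e^L$:*

*(a) The matrix $W(t)$ recalls every pattern with at most $\sqrt N$ errors.*

*(b) If there was no overwrite in $[t-C\tau_0\ell,t]$, then $W(t)=W^*$, and every pattern is recalled with no errors.*

*(c) No pattern is visited: $|v(t)|\le C\sigma\sqrt N$ and, if $t\ge1$,*

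$$\max_a\frac{|\xi^a\cdot u(t)|}{|\xi^a|\,|u(t)|}\le Ch.$$

A typical weight has size $N^{-1/2}$, so $h$ is the step relative to a typical weight. For $h=\ell^{-\beta}$, the connections between distinct neurons in $W^*$ take only polylogarithmically many values, and $L=N/\ell^{2\beta+3}$. The step needs no fine tuning, since every $h$ in the stated range works.

**Memory survives the repeated loss of every synapse.** The bound on the entries of $W^*$ shows that an overwrite can erase any connection between distinct neurons, or reverse its sign. It can also reset any self-coupling to the common value $c^*$.

**Corollary 3.** *In the setting of Theorem 2, let each $w_{ij}$ instead be reset to $c^*\delta_{ij}$ at the times of an independent Poisson process of rate $\nu\le L/(100N^2\tau_0)$. Then (a)–(c) hold with probability at least $1-2e^{-L}$. On the other hand, (b) becomes false if $2N$ adversarial overwrites per interval are allowed.*

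For $\tau_0=N^3$, $h=\ell^{-\beta}$ and the largest permitted $\nu$, a synapse lives for a time $N^{4+o(1)}$, while the memories last for $\exp(N^{1-o(1)})$.

**The conditions can be met at every load below one.**

**Proposition 4.** *For every $\alpha\in(0,1)$, $\kappa\in(0,1/2)$ and $\theta\in(0,1)$, conditions (H1)–(H3) hold on a nonempty open set of kernels with four rates $b_m$. For $\theta\le1/2$ and all small enough $\alpha>0$, they also hold for the antisymmetric kernel in Figure 4 of Wei and Koulakov (2012), at unit gain.*

**The stable states are lattice points that their own fluctuations reproduce.** The matrices with eigenvalues $c_0$ and $c_1$ form a manifold of averaged fixed points, of dimension $p(N-p)$. Rounding $W_0$ to the nearest levels leaves errors comparable to the step, with no guarantee that the synapses settle on their plateaus. We show that, very close to $W_0$, there is a lattice matrix for which the mean STDP drive matches every weight to within $o(\eta)$.

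At such a point the plateaus absorb the fluctuations of the drive. A damaged synapse is then rebuilt from correlations generated by the intact ones. Condition (H2) ensures that these correlations prevail over those generated by the damage.

## Discussion

Theorems 1 and 2 concern the same neurons, noise and learning rule. Their synapses differ by a vanishing fraction of a typical weight, yet one lifetime is polynomial and the other is almost exponential in $N$. Noise and STDP supply the restoring signal, and the plateaus prevent small errors in that signal from accumulating. This suggests a use for finite synaptic precision (Bartol et al., 2015), which is usually viewed as a limit on storage.

The mechanism has an experimental signature. A synapse that is perturbed in isolation should return to its own earlier strength. The return should require spontaneous activity, but no reactivation of a stored pattern.

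Our results have several limits. They are asymptotic, and the exponent $\beta$ in the proof is far too large to give estimates for real circuits. The requirement $\tau_0\ge N^3$ has not been optimized. Although every synapse decays and is rebuilt within a time of order $\tau_0$, less than a fraction $1/N$ of them is overwritten in that time. Random damage may be tolerable at higher rates. The network is fully connected, does not obey Dale's law, and learns nothing new during maintenance.

Most importantly, we obtain $W^*$ as a typical sample from a Gaussian distribution on a lattice, and we know of no efficient way to draw that sample. Wei and Koulakov assigned the task of placing the weights in a stable state to consolidation. Theorem 2 identifies a target for that process. Whether a local rule can reach it remains open.

**Conclusion**

In a resting network with slow pairwise STDP, implicit rehearsal cannot preserve patterns beyond a polynomial time if synapses are continuous. With weakly quantized synapses, a suitable kernel and prepared initial weights, it preserves any load below one for a time $\exp(N^{1-o(1)})$, without visiting a single memory.

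## Materials and methods

**Notation and standard tools.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The norm $\|\cdot\|_{(k)}$ of a vector or matrix is the largest Euclidean norm of any $k$ of its entries. It is monotone in their absolute values. A vector or matrix is *$k$-sparse* if it has at most $k$ nonzero entries. The lattice of symmetric integer matrices is $\mathbb S_{\mathbb Z}$.

Constants $C$ depend only on the fixed parameters and may change from line to line. Throughout, $N$ is large. We ignore the rounding of $\alpha N$, which changes $\alpha$ by less than $1/N$ and affects none of the strict inequalities.

We use Gaussian concentration, the usual norm bounds for Gaussian matrices, and net arguments (Vershynin, 2018), as well as the following two inequalities.

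- For $\xi$ uniform in $\{\pm1\}^N$, an orthogonal projection $\Pi$ and $0<t\le1$, we have $\Pr(|\xi^T\Pi\xi-\operatorname{tr}\Pi|>tN)\le2e^{-Nt^2/C}$. This is a case of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- For a polynomial $f$ of a standard Gaussian vector and $q\ge2$, we have $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\,|\nabla f|\,\|_{L^q}$ (Pisier, 1986).

**Forgetting with continuous synapses.** The idea, as in Mermin and Wagner (1966), is that a sufficiently slow rotation costs almost nothing.

*Proof of Theorem 1.* We may assume $T\ge\tau_0^2N^3$, since otherwise the bound is trivial. Let $S$ be a diagonal sign matrix of determinant one. Write $S=e^\Omega$, with $\Omega$ antisymmetric and $\|\Omega\|\le\pi$, and put $U=U(t)=e^{t\Omega/T}$. Let $\zeta$ be the first time that $|v|>\Lambda\sigma\sqrt N$, or $T$ if that is earlier. Until $\zeta$, equation (3) holds, $|u|+\sum_m|y^m|\le C\sqrt N$, and $\|w\|\le CN$.

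Put $\tilde u=Uu$. Let $\tilde y^m,\tilde w$ solve (2) with input $\tilde u$ and the original initial values. Since $\|\dot U\|\le\pi/T$, subtracting the equations gives, until $\zeta$,

$$|\tilde y^m-Uy^m|\le C\sqrt N/T,\qquad\|\tilde w-UwU^T\|\le C\tau_0N/T\le1/N.$$

Moreover, $d\tilde u=-(I-\tilde w)\tilde u\,dt+\sqrt2\,d\tilde B$, where

$$d\tilde B=U\,dB+\vartheta\,dt,\qquad \sqrt2\,\vartheta=(\Omega/T+UwU^T-\tilde w)\,\tilde u\,\mathbf 1_{t<\zeta}.$$

So, until $\zeta$, the variables with tildes solve the original model driven by $\tilde B$. The process $\int U\,dB$ is Brownian, and $\int_0^T|\vartheta|^2dt\le C\tau_0^2N^3/T$. By Girsanov's theorem and Pinsker's inequality, the law of $\tilde B$ on $[0,T]$ is within $C\tau_0N^{3/2}/\sqrt T$ of Wiener measure in total variation.

Choose $n=\lfloor\sqrt N/3\rfloor$ disjoint sets of neurons, each of even size between $2\sqrt N$ and $3\sqrt N$. Let $S_j$ flip the $j$th set. Let $\mathcal W_j$ be the set of weight matrices for which the cue $\xi$ eventually produces $S_j\xi$ up to $\sqrt N$ errors. These sets are disjoint, so $\Pr(w(T)\in\mathcal W_j)\le1/n$ for some $j$. Take $S=S_j$.

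On the event in the theorem, $\zeta=T$, and $Sw(T)S$ recalls $S\xi$ with at most $\sqrt N$ errors because $F$ is odd. The cue $\xi$ differs from $S\xi$ in at most $\delta N$ places, so $\tilde w(T)\in\mathcal W_j$. The total variation bound completes the proof. ∎

**Geometry of the stored patterns.** The next lemma contains everything that we need about the patterns. Its last assertion is a restricted isometry property in the sense of Candès and Tao (2005).

**Lemma 5.** *For every $\varepsilon>0$ there is $\delta_1\in(0,1/4)$ such that, with $k=\lfloor\delta_1N\rfloor$ and with probability tending to one, $P$ has rank $p$ and*

$$\|P-\alpha I\|_\infty\le C\sqrt{\ell/N},\qquad\|(P-\alpha I)_{SS}\|\le\varepsilon\quad\text{for all index sets with }|S|\le4k. \tag{6}$$

*Proof.* Fix a unit vector $x$ and $0<t<(1-\alpha)/2$. Let $\Pi_a$ project onto the orthogonal complement of the first $a$ patterns. Put $x_a=\Pi_ax$ and $z_a=(x_{a-1}\cdot\xi^a)^2$. By Hanson–Wright and induction on $a$, outside an event of probability $2Ne^{-Nt^2/C}$, the patterns are linearly independent and $|\Pi_{a-1}\xi^a|^2$ is within $tN$ of $N-a+1$ for all $a\le p$.

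We have $|x_a|^2=|x_{a-1}|^2-z_a/|\Pi_{a-1}\xi^a|^2$. This implies $\sum_az_a\le N$, and

$$\frac{|x_a|^2}{N-a}-\frac{|x_{a-1}|^2}{N-a+1}=\frac{|x_{a-1}|^2-z_a}{(N-a)(N-a+1)}+O\Big(\frac{tz_a}{N^2}\Big).$$

The variables $|x_{a-1}|^2-z_a$ are martingale differences with uniformly subexponential conditional tails. Summing over $a$ and applying Bernstein's inequality gives

$$\Pr\big(|x^TPx-\alpha|>Ct\big)\le CNe^{-Nt^2/C}.$$

For the first bound in (6), take $t=C\sqrt{\ell/N}$ and polarize. For the second, take $t$ to be a small multiple of $\varepsilon$ and use a $1/4$-net of unit vectors for each support of size $4k$. The total number $\binom N{4k}9^{4k}$ of vectors is harmless when $\delta_1$ is small. ∎

We now fix patterns that satisfy (6), for a small constant $\varepsilon$ that is determined by Lemmas 9 and 10.

**A small rotation removes resonances with the lattice.** An integer matrix that nearly commutes with $P$ defines a combination of weights that barely changes along the manifold of fixed points. This could keep the manifold away from the lattice. We remove all such matrices by moving $P$ slightly. Put

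$$\gamma=\alpha(1-\alpha)/100,\qquad\beta=8+24/\gamma.$$

**Lemma 6.** *There is an orthogonal projection $P_1$ of rank $p$ with*

$$\|P_1-P\|=o(1),\qquad\max_a\|(P_1-P)\xi^a\|_\infty=o(1),\qquad\|P_1-\alpha I\|_\infty\le C\sqrt{\ell/N}, \tag{7}$$

*such that $\mathcal E(J)=\|J\|_F^2+\ell^\beta\|JP_1-P_1J\|_F^2$ satisfies*

$$\sum_{J\in\mathbb S_{\mathbb Z}\setminus\{0\}}e^{-\mathcal E(J)/\ell^3}\le\tfrac12. \tag{8}$$

*Proof.* We write matrices in blocks, with index 1 for the range of $P$ and index 2 for its kernel. Let $X$ be an $(N-p)\times p$ matrix with independent centered Gaussian entries of variance $1/N$. Put $\chi=\ell^{-\beta/4}$ and

$$\Omega=\begin{pmatrix}0&-X^T\\X&0\end{pmatrix},\qquad\hat X=\begin{pmatrix}0&X^T\\X&0\end{pmatrix},\qquad P_1=e^{\chi\Omega}Pe^{-\chi\Omega}.$$

With probability tending to one, $\|X\|\le3$. In that case $\|P_1-P\|\le C\chi$ and $\|P_1-P-\chi\hat X\|\le C\chi^2$.

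*Step 1: the bounds (7).* The law of $P_1$ is invariant under orthogonal changes of basis within the two blocks. Hence $\mathbb EP_1=aP+b(I-P)$, with $a,b\in[0,1]$ and $|a-1|\le C\chi$. Taking traces gives $\mathbb EP_1-\alpha I=(a-b)(P-\alpha I)$. For fixed vectors $x,x'$, the quantity $x^TP_1x'$ is a Lipschitz function of $\sqrt NX$, with constant $C\chi|x||x'|/\sqrt N$. Gaussian concentration and (6) give (7) with probability tending to one.

*Step 2: one integer matrix.* Put $R=\chi^{-2}\ell^{-4}=\ell^{12/\gamma}$ and $t=R/N$. If $\|X\|\le3$, the $(2,1)$ block of $JP_1-P_1J$ is within $C\chi\|J\|_F$ of $J_{21}$ in Frobenius norm. It is also within $C\chi^2\|J\|_F$ of $J_{21}+\chi(J_{22}X-XJ_{11})$. Since $\ell^\beta=\chi^{-4}$, it follows for large $N$ that

$$\mathcal E(J)/\ell^3\ge2\ell^{-4}\|J\|_F^2+R\|J_{21}\|_F^2+R\|\chi^{-1}J_{21}+J_{22}X-XJ_{11}\|_F^2.$$

Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $J_{11}$ and $J_{22}$. Put $\psi(x)=\log(1+tx^2)$ and $\Sigma=\sum_{i,j}\psi(\lambda_i-\mu_j)$. For a standard Gaussian $g$, we have $\mathbb Ee^{-(a+bg)^2}\le(1+b^2)^{-1/2}$. Applying this in the eigenbases of the two blocks gives

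$$\mathbb E\big[\mathbf 1_{\|X\|\le3}\,e^{-\mathcal E(J)/\ell^3}\big]\le\exp\big(-2\ell^{-4}\|J\|_F^2-R\|J_{21}\|_F^2-\Sigma/2\big). \tag{9}$$

We next express this bound without reference to $P$. Define $\Psi(M)=\log\det(I+tM^TM)$. We use $\psi(x+y)\le2\psi(x)+2\psi(y)$ and $\psi(y)\le ty^2$. Choose $\lambda$ among the $\lambda_i$ so that $\sum_j\psi(\mu_j-\lambda)\le\Sigma/p$. Comparing each $\lambda_i$ with $\lambda$ through $\mu_j$, and averaging over $j$, gives $\sum_i\psi(\lambda_i-\lambda)\le4\Sigma/(N-p)$.

By the Hoffman–Wielandt inequality, the ordered spectra of $J$ and of its block diagonal part are at squared Euclidean distance at most $2\|J_{21}\|_F^2$. Therefore

$$N\Psi(J-\lambda I)\le\frac{8\Sigma}{\alpha(1-\alpha)}+4R\|J_{21}\|_F^2.$$

Round $\lambda$ toward zero to a point of $N^{-2}\mathbb Z$. This at most doubles the bound, up to an additive $o(1)$. The rounded value satisfies $|\lambda|\le\|J\|_F$ and

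$$3\gamma N\,\Psi(J-\lambda I)\le\Sigma/2+R\|J_{21}\|_F^2+1.$$

So the sum of (9) over $J\ne0$ is at most

$$e\sum_{\lambda\in N^{-2}\mathbb Z}e^{-\lambda^2/(2\ell^4)}\sum_{J\ne0}\exp\Big(-\tfrac32\ell^{-4}\|J\|_F^2-3\gamma N\,\Psi(J-\lambda I)\Big). \tag{10}$$

*Step 3: summing over one row.* Let $V\succeq I$ and $z_0\in\mathbb R^N$, and put $y(z)=t(z-z_0)^TV^{-1}(z-z_0)$. We claim that

$$\sum_{z\in\mathbb Z^N}e^{-|z|^2/\ell^4}(1+y(z))^{-\gamma N}\le(1+N^{-2})(\det V)^\gamma. \tag{11}$$

The terms with $y\ge R^{1/4}$ contribute at most $(C\ell^2)^N\ell^{-3N}\le e^{-N}$. For the other terms, $\log(1+y)\ge y/(2R^{1/4})$, and so

$$\gamma N\log(1+y)\ge\ell^2R^{1/2}(z-z_0)^TV^{-1}(z-z_0).$$

Completing the square bounds their sum by $\sum_ze^{-(z-z_1)^TM(z-z_1)}$ for some $z_1$, where $M=\ell^{-4}I+\ell^2R^{1/2}V^{-1}$. Obtain $M'$ from $M$ by raising to $\ell^2$ every eigenvalue that is below $\ell^2$. Two applications of Poisson summation, with $M^{-1}\succeq M'^{-1}$ between them, give

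$$\sum_ze^{-(z-z_1)^TM(z-z_1)}\le\frac{\pi^{N/2}}{\sqrt{\det M}}\sum_ze^{-\pi^2z^TM^{-1}z}\le\sqrt{\frac{\det M'}{\det M}}\sum_ze^{-z^TM'z}.$$

The last sum is at most $(1+3e^{-\ell^2})^N$. An eigenvalue is raised only if the corresponding eigenvalue of $V$ exceeds $R^{1/2}$. There are at most $2\log\det V/\log R$ of these, and each contributes at most $\ell^3$ to the square root. The square root is thus at most $(\det V)^{\gamma/2}$, which proves (11).

*Step 4: summing over all rows.* Fix $\lambda$, and for this step drop the requirement that $J$ be symmetric. Let $x_i$ be the rows of $J-\lambda I$. Put $V_i=I+t\sum_{j\le i}x_jx_j^T$ and $y_i=tx_i^TV_{i-1}^{-1}x_i$. Since $\det V_i=(1+y_i)\det V_{i-1}$,

$$e^{-2\gamma N\Psi(J-\lambda I)}=(\det V_N)^{-2\gamma N}\le\prod_{i=1}^N(1+y_i)^{-\gamma N}(\det V_{i-1})^{-\gamma}.$$

Summing over the rows from last to first and using (11), we obtain

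$$\sum_J\exp\big(-\ell^{-4}\|J\|_F^2-2\gamma N\,\Psi(J-\lambda I)\big)\le(1+N^{-2})^N\le2.$$

For every $J\ne0$, the part of the exponent in (10) that we have not used satisfies

$$\tfrac12\ell^{-4}\|J\|_F^2+\gamma N\,\Psi(J-\lambda I)\ge\ell^2.$$

Indeed, if $J$ is a multiple of $I$, then $\|J\|_F^2\ge N$. Otherwise $\|J-\lambda I\|\ge1/2$, and $N\Psi(J-\lambda I)\ge R/8$.

Hence (10) is at most $CN^2\ell^2e^{-\ell^2}=o(1)$. By Markov's inequality, (8) holds together with (7) with probability tending to one. ∎

**Construction of a self-reproducing weight matrix.** We use Gaussian measures on lattices and the smoothing condition of Micciancio and Regev (2007); see also Banaszczyk (1993). Kuperberg et al. (2017) use Fourier analysis in a related way to prove that rare discrete objects exist.

**Lemma 7.** *Let $Z$ be a nondegenerate Gaussian vector in a Euclidean space. Let $\mathcal L$ be a full lattice whose dual satisfies*

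$$\sum_{x\in\mathcal L^*\setminus\{0\}}e^{-\pi^2\operatorname{Var}(x\cdot Z)}\le\tfrac12.$$

*Let $Z'$ take values in a translate of $\mathcal L$, with probabilities proportional to the density of $Z$. Then every polynomial $f$ of degree at most $d$ satisfies $|\mathbb Ef(Z')|\le3\cdot2^{d/2}\|f(Z)\|_{L^2}$.*

*Proof.* For the translate $z_0+\mathcal L$, Poisson summation gives

$$\mathbb Ef(Z')=\frac{\sum_{x\in\mathcal L^*}\mathbb E[f(Z)e^{2\pi ix\cdot(Z-z_0)}]}{\sum_{x\in\mathcal L^*}\mathbb E[e^{2\pi ix\cdot(Z-z_0)}]}.$$

Put $b=4\pi^2\operatorname{Var}(x\cdot Z)$. The term of the denominator with index $x$ has modulus $e^{-b/2}$, so the denominator is at least $1/2$. In the Hermite expansion of $e^{2\pi ix\cdot Z}$, the part of degree at most $d$ has squared norm $e^{-b}\sum_{j\le d}b^j/j!\le2^de^{-b/2}$. By Cauchy–Schwarz, each term of the numerator is at most $2^{d/2}e^{-b/4}\|f(Z)\|_{L^2}$ in modulus. Summing over $x$ proves the lemma. ∎

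**Lemma 8.** *There are a symmetric matrix $W^*$ with entries in $\eta\mathbb Z$ and a number $c^*$ such that*

$$\|r(W^*)\|_\infty\le C\eta/\sqrt\ell, \tag{12}$$

$$\|W^*-W_0\|=o(1),\qquad\|W^*-c^*I\|_\infty\le C\sqrt{\ell/N},\qquad\max_a\|W^*\xi^a-c_1\xi^a\|_\infty=o(1). \tag{13}$$

*Here $r(W^*)$ is defined by applying $r$ to the eigenvalues.*

*Proof.* Put $s=\sqrt{h/\ell}$ and

$$Z=P_1+s\hat X+s^2G.$$

Here $\hat X$ is a new Gaussian matrix of the form used in Lemma 6, with blocks now taken relative to $P_1$. The matrix $G$ is an independent centered symmetric Gaussian matrix with $\operatorname{Var}\operatorname{tr}(JG)=\|J\|_F^2/N$ for symmetric $J$. Thus $Z$ is widely spread along the manifold of projections and narrowly spread across it.

Take $\mathcal L=\frac\eta{c_1-c_0}\mathbb S_{\mathbb Z}$, with the trace inner product. Every dual vector has the form $x=\frac{c_1-c_0}{2\eta}J$ with $J\in\mathbb S_{\mathbb Z}$, and

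$$\operatorname{Var}(x\cdot Z)=\frac{(c_1-c_0)^2}4\Big(\frac{\|J\|_F^2}{\ell^2}+\frac{2\|JP_1-P_1J\|_F^2}{h\ell}\Big)\ge\frac{\mathcal E(J)}{\ell^3}.$$

By (8), Lemma 7 applies to every translate of $\mathcal L$.

*Step 1: polynomials in $Z$.* For $\iota\in\{0,1\}$ and $0\le j\le\ell$, put

$$f_{\iota j}(Z)=Z^\iota(Z^2-Z)^j,\qquad\bar f_{\iota j}=N^{-1}\mathbb E\operatorname{tr}f_{\iota j}(Z).$$

Since $P_1\hat X+\hat XP_1=\hat X$, the term of order $s$ in $Z^2-Z$ cancels:

$$Z^2-Z=(Z-P_1)^2+s^2(P_1G+GP_1-G).$$

Let $\Gamma=1+\|\hat X\|+\|G\|$, whose $L^n$ norms are bounded by $C$ for all $n\le N$. Let $\partial$ be the derivative in a unit direction of the underlying standard Gaussian vector. The last identity gives

$$\|f_{\iota j}(Z)\|+\sqrt N\,\|\partial f_{\iota j}(Z)\|\le(C\Gamma)^{2j+1}s^{2j}.$$

By invariance within the two blocks, $\mathbb Ef_{\iota j}(Z)-\bar f_{\iota j}I$ is a multiple of $P_1-\alpha I$, with coefficient at most $C(Cs^2)^j$ in absolute value. Let $q$ be the least even integer above $\ell$. By (7) and Pisier's inequality, each entry of $f_{\iota j}(Z)-\bar f_{\iota j}I$ has $L^{2q}$ norm at most $C(Cs^2)^j\sqrt{\ell/N}$.

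Apply Lemma 7 to the $q$th powers of these entries, which have degree at most $q(2j+1)$. Apply it also to $\operatorname{tr}(Z-P_1)^q$, and to the $q$th powers of the coordinates of $(Z-P_1)\xi^a$. These coordinates are centered Gaussians with standard deviation at most $Cs$. Markov's inequality and a union bound over $O(N^2\ell)$ events show that, on any translate of $\mathcal L$, with probability tending to one,

$$\begin{gathered}\|f_{\iota j}(Z')-\bar f_{\iota j}I\|_\infty\le C(Cs^2)^j\sqrt{\ell/N}\quad(\iota\in\{0,1\},\ j\le\ell),\\ \|Z'-P_1\|\le Cs,\qquad\max_a\|(Z'-P_1)\xi^a\|_\infty\le Cs\sqrt\ell.\end{gathered} \tag{14}$$

*Step 2: expansion of $r$.* For a small real number $\mu$, let $g(x)=r(c_0+\mu+(c_1-c_0)x)$. For small complex $y$, the equation $x^2-x=y$ has two roots, one near 0 and one near 1, both analytic in $y$. Interpolate $g$ linearly at these two roots and expand the two coefficients in powers of $y$. This gives

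$$g(x)=\sum_{j\ge0}(a_{0j}+a_{1j}x)(x^2-x)^j$$

in fixed neighborhoods of 0 and 1. The coefficients are continuous in $\mu$, and Cauchy's estimate gives $|a_{\iota j}|\le C^{j+1}$. Also, $a_{00}=r(c_0+\mu)$ and $a_{00}+a_{10}=r(c_1+\mu)$, both of which are $O(|\mu|)$. Since $\bar f_{00}=1$ and $\bar f_{10}=\alpha$,

$$\sum_{\iota,\ j\le\ell}a_{\iota j}\bar f_{\iota j}=\langle r(c+\mu)\rangle+O(s^2).$$

By (H1) and the intermediate value theorem, the left side vanishes for some $|\mu|\le Cs^2$. Fix this $\mu$.

*Step 3: choice of $W^*$.* Choose the translate of $\mathcal L$ on which

$$W^*=(c_0+\mu)I+(c_1-c_0)Z'$$

has entries in $\eta\mathbb Z$, and choose $Z'$ satisfying (14). Then $r(W^*)=g(Z')=\sum_{\iota,j}a_{\iota j}f_{\iota j}(Z')$.

The terms with $j>\ell$ have total operator norm at most $N^{-2}$, because $\|Z'^2-Z'\|\le Cs=o(1)$. In the other terms, the scalar parts cancel by the choice of $\mu$. So (14) gives

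$$\|r(W^*)\|_\infty\le C(|\mu|+s^2)\sqrt{\ell/N}+N^{-2}\le C\eta/\sqrt\ell.$$

The bounds (13) follow from (7) and (14), with $c^*=\langle c\rangle+\mu$. ∎

**Response of the rehearsal signal to damage.** Suppose that $\|W-W_0\|\le(1-c_1)/2$, so that the symmetric part of $I-W$ is at least $\frac12(1-c_1)I$. Let $\Phi(W)$ be the stationary mean of $Y$ when $u$ obeys (3) with $W$ frozen. With $R_\omega=((1+i\omega)I-W)^{-1}$ and $\dagger$ the conjugate transpose, the spectral representation of $u$ gives

$$\Phi(W)=\frac1\pi\int\hat K(\omega)R_\omega R_\omega^\dagger\,d\omega,\qquad\|R_\omega\|\le\frac C{1+|\omega|}. \tag{15}$$

For symmetric $W$, evaluating the integral gives $\Phi(W)=W+r(W)$.

**Lemma 9.** *If $\varepsilon$ is small enough, there is a constant $\rho<1-\kappa$ such that every $k$-sparse matrix $D$ with $\|D\|_F\le h$ satisfies*

$$\|\Phi(W^*+D)-\Phi(W^*)\|_{(k)}\le\rho\|D\|_F.$$

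*Proof.* By (13), (15) and the resolvent identity, the difference equals

$$\frac1\pi\int\hat K(\omega)\big(R_\omega DR_\omega R_\omega^\dagger+R_\omega R_\omega^\dagger D^TR_\omega^\dagger\big)d\omega,$$

with $R_\omega$ evaluated at $W_0$, up to an error of Frobenius norm $o(1)\|D\|_F$. At $W_0$, the matrices

$$R_\omega-\Big\langle\frac1{1-c+i\omega}\Big\rangle I\qquad\text{and}\qquad R_\omega R_\omega^\dagger-\Big\langle\frac1{(1-c)^2+\omega^2}\Big\rangle I$$

are multiples of $P-\alpha I$. Their coefficients are at most $C/(1+|\omega|)$ and $C/(1+\omega^2)$ in modulus.

Any $k$ chosen entries, together with the support of $D$, involve a set $S$ of at most $4k$ neurons. On these entries only the $S\times S$ blocks of $R_\omega$ and $R_\omega R_\omega^\dagger$ matter. By (5) and (6), the integral there equals $\rho_+D+\rho_-D^T$, up to Frobenius norm $C_0\varepsilon\|D\|_F$, where $C_0$ does not depend on $\varepsilon$. Condition (H2) finishes the proof. ∎

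**Recall from damaged weights.**

**Lemma 10.** *If $\varepsilon$ is small enough, there is $\delta>0$ with the following property. For every $k$-sparse $D$ with $\|D\|_F\le h$, the matrix $W^*+D$ recalls every pattern with at most $\sqrt N$ errors. If $D=0$, it makes no errors.*

*Proof.* Fix a pattern $\xi$ and a matrix $W'$ within $1/N$ of $W^*+D$. Since $\sum_i|(D\xi)_i|\le h\sqrt k$, the set $S_0=\{i:|(D\xi)_i|>\varepsilon/2\}$ has size $o(\sqrt N)$. It is empty if $D=0$. By (13), $\xi_i(W'\xi)_i\ge c_1-\varepsilon$ outside $S_0$.

Let $v$ be the recall trajectory from a cue $x$, and put $z=v-e^{-t}\xi-(1-e^{-t})W'\xi$. Then

$$\dot z=-z+W'(F(v)-\xi),\qquad z(0)=x-\xi.$$

Put $g=c_1-\theta-\varepsilon$. Outside $S_0$, we can have $F(v_i)\ne\xi_i$ only if $|z_i|>g$. As long as $\|z\|_{(k)}\le g\sqrt k$, the vector $F(v)-\xi$ is therefore $2k$-sparse, and

$$|F(v)-\xi|\le(2/g)\|z\|_{(k)}+2\sqrt{|S_0|}.$$

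In operator norm, $W'=\langle c\rangle I+(c_1-c_0)(P-\alpha I)+o(1)$. By (6),

$$\|W'(F(v)-\xi)\|_{(k)}\le(|\langle c\rangle|+C_0\varepsilon)\,|F(v)-\xi|,$$

with $C_0$ independent of $\varepsilon$. For small $\varepsilon$, (H3) gives $\lambda=2(|\langle c\rangle|+C_0\varepsilon)/g<1$. Gronwall's inequality yields

$$\|z(t)\|_{(k)}\le2\sqrt{\delta N}\,e^{-(1-\lambda)t}+C\sqrt{|S_0|}.$$

Choose $\delta$ so that $2\sqrt{\delta N}\le g\sqrt k/2$. Then the condition $\|z\|_{(k)}\le g\sqrt k$ never fails. The number of errors is at most $|S_0|+\|z\|_{(k)}^2/g^2$, which is eventually below $C|S_0|+1/2$. ∎

**Fluctuations of activity and of the rehearsal signal.** We now turn to the coupled stochastic system. Write

$$E=w-W^*,\qquad D=W-W^*.$$

The entries of $W^*$ lie in $\eta\mathbb Z$, so $D_{ij}=Q(E_{ij})$. Hence $D_{ij}=0$ when $|E_{ij}|\le\kappa\eta$, and always $|D_{ij}|\le|E_{ij}|/(1-\kappa)$. Define

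$$\zeta=\min\big(T,\ \inf\{t:\|E(t)\|_{(k)}>\kappa\eta\sqrt k\}\big).$$

Before $\zeta$, the matrix $D$ is $k$-sparse and $\|D\|_F\le\eta\sqrt k\le h$. For $t\le\zeta$, put

$$\Xi(t)=\frac1{\tau_0}\int_0^te^{-(t-t')/\tau_0}\big(Y(t')-\Phi(W(t'))\big)dt'.$$

**Lemma 11.** *With probability at least $1-e^{-L}$, for all $t\le\zeta$, statement (c) of Theorem 2 holds and $\|\Xi(t)\|_\infty\le\eta/\sqrt\ell$.*

*Proof.* Let $u^0$ solve (3) with the constant matrix $W^*$, the same noise, and $u^0(0)=0$. It is centered and Gaussian. Its covariance is at most $CI$, and at least $I/C$ for $t\ge1$. At a fixed time, except with probability $CNe^{-h^2N/C}$,

$$|u^0|\le C\sqrt N,\qquad\max_a|\xi^a\cdot u^0|\le hN,\qquad|u^0|\ge\sqrt N/C\quad\text{if }t\ge1.$$

Over a time step $N^{-2}$, the vector $u^0$ moves by at most $C$, except with probability $e^{-N/C}$. We have $T\le e^{2L}$ and $h^2N=L\ell^3$. A union bound over a time grid extends the three estimates, with larger constants, to all $t\le T$, with failure probability $o(e^{-L})$.

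Before $\zeta$, and while (3) holds,

$$\frac d{dt}(u-u^0)=-(I-W)(u-u^0)+Du^0,$$

so $|u-u^0|\le Ch\sqrt N$. In particular, $|v|\le C\sigma\sqrt N<\theta/2$, and by continuity (3) holds until $\zeta$. This proves (c). It also shows that $z=(u,y^1,y^2,\dots)$ satisfies $|z|^2\le C_1N$ for a constant $C_1$. Below, we stop all processes at $\zeta$, or when this last bound first fails if that is earlier.

To control $\Xi$, we use the corrector method of stochastic averaging (Pardoux and Veretennikov, 2001). The drift of $z$ is $-\mathcal A(W)z$, where $\mathcal A$ is block triangular. For $\|W-W_0\|\le(1-c_1)/2$, we have $\|e^{-t\mathcal A}\|\le Ce^{-t/C}$.

Fix $i,j$, and write $Y_{ij}=z^THz$ with $H$ symmetric and $\|H\|\le C$. Put

$$\mathcal G(W)=\int_0^\infty e^{-t\mathcal A^T}He^{-t\mathcal A}dt,\qquad\text{so that}\qquad\mathcal A^T\mathcal G+\mathcal G\mathcal A=H.$$

In operator norm, $\mathcal G$ is bounded by $C$ and is $C$-Lipschitz in $W$. For frozen $W$, the generator maps $z^T\mathcal Gz$ to $-Y_{ij}$ plus a constant. By stationarity, that constant is $\Phi_{ij}(W)$. Since $W(t)$ has finite variation, Itô's formula gives

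$$(Y_{ij}-\Phi_{ij}(W))\,dt=-d(z^T\mathcal Gz)+z^T(d\mathcal G)z+dM, \tag{16}$$

where $M$ is a continuous martingale whose quadratic variation grows at rate at most $CN$.

Between overwrites, $\|\dot W\|_F\le C(\|w\|_F+|z|^2)/\tau_0\le CN/\tau_0$. Each jump before $\zeta$ has norm at most $2h$, and there are at most $L\le N$ jumps in each interval $[n\tau_0,(n+1)\tau_0)$. The total variation of $\mathcal G$ in such an interval is thus at most $CN$. After an integration by parts in the first term of (16), its first two terms contribute at most $CN^2/\tau_0\le C/N$ to $|\Xi_{ij}|$.

For $t\in[(n-1)\tau_0,n\tau_0]$, the contribution of $M$ is at most $e$ times the modulus of the martingale

$$\frac1{\tau_0}\int_0^te^{t'/\tau_0-n}\,dM(t').$$

Up to time $n\tau_0$, this martingale has quadratic variation at most $CN/\tau_0$. By the exponential martingale inequality, its maximum modulus exceeds $\eta/\ell$ with probability at most

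$$2\exp\Big(-\frac{\eta^2\tau_0}{CN\ell^2}\Big)\le2e^{-L\ell/C}.$$

A union bound over $i$, $j$ and $n\le e^L+1$ costs $o(e^{-L})$. Since $\eta\ge N^{-3/4}$, the bound on $\Xi$ follows for $t<\zeta$, and at $\zeta$ by continuity. ∎

**Repair of the weights.**

*Proof of Theorem 2.* Take $W^*$ from Lemma 8 and work on the event of Lemma 11. Between overwrites,

$$\tau_0\dot E=-E+[\Phi(W)-\Phi(W^*)]+r(W^*)+[Y-\Phi(W)].$$

If the entry $(i,j)$ has been overwritten by time $t$, let $t_{ij}$ be the time of its last overwrite and put $d_{ij}(t)=\ell N^{-1/2}e^{-(t-t_{ij})/\tau_0}$. Otherwise put $t_{ij}=0$ and $d_{ij}(t)=0$. The limit on the number of overwrites gives

$$\|d(t)\|_F\le C\ell\sqrt{L/N}=Ch/\sqrt\ell.$$

Integrate the equation for $E_{ij}$ from $t_{ij}$ to $t\le\zeta$. Its last term contributes $\Xi_{ij}(t)-e^{-(t-t_{ij})/\tau_0}\Xi_{ij}(t_{ij})$. By (12) and Lemma 11,

$$|E_{ij}(t)|\le a_{ij}(t)+C\eta/\sqrt\ell, \tag{17}$$

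where

$$a_{ij}(t)=d_{ij}(t)+\frac1{\tau_0}\int_0^te^{-(t-t')/\tau_0}\big|\Phi_{ij}(W(t'))-\Phi_{ij}(W^*)\big|\,dt'.$$

The plateaus now remove the additive error in (17). If $D_{ij}\ne0$, then $|E_{ij}|>\kappa\eta$, and (17) gives $|E_{ij}|\le(1+o(1))a_{ij}$. Before $\zeta$, the matrix $D$ is $k$-sparse, and so

$$\|D\|_F\le\frac{1+o(1)}{1-\kappa}\,\|a\|_{(k)}.$$

By Lemma 9, there is a constant $\varrho<1$ such that, for $t\le\zeta$,

$$\|a(t)\|_{(k)}\le\|d(t)\|_F+\frac\varrho{\tau_0}\int_0^te^{-(t-t')/\tau_0}\|a(t')\|_{(k)}\,dt'.$$

Gronwall's inequality turns this into

$$\|a(t)\|_{(k)}\le\|d(t)\|_F+\frac\varrho{\tau_0}\int_0^te^{-(1-\varrho)(t-t')/\tau_0}\|d(t')\|_F\,dt'\le\frac{Ch}{\sqrt\ell}. \tag{18}$$

Since $\eta\sqrt k$ is of order $h$, (17) and (18) give $\|E(t)\|_{(k)}=o(\eta\sqrt k)$ for all $t\le\zeta$, including $t=\zeta$. If $\zeta$ were less than $T$, right continuity would give $\|E(\zeta)\|_{(k)}\ge\kappa\eta\sqrt k$. Hence $\zeta=T$. Lemma 10 now gives (a), and Lemma 11 gives (c).

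During a pause in the overwrites, $\|d\|_F$ decays at rate $1/\tau_0$. After a pause of length $C\tau_0\ell$, with $C$ large, the middle expression in (18) is below $\kappa\eta/2$. It is zero if there has been no overwrite at all. In both cases (17) puts every synapse on its original plateau, so $W=W^*$. With Lemma 10, this proves (b). ∎

*Proof of Corollary 3.* The number of resets in an interval of length $\tau_0$ is Poisson with mean at most $L/100$. It exceeds $L$ with probability at most $(e/100)^L\le e^{-3L}$. Apply Theorem 2 with any excess resets suppressed, and take a union bound over at most $e^L+1$ intervals.

For the second assertion, let $S$ flip the sign of one neuron. At time zero, $2N-2$ overwrites turn $W^*$ into $SW^*S$. The model is symmetric under $S$, because $F$ and $Q$ are odd. With no further overwrites, Theorem 2(b) therefore shows that $W(t)=SW^*S$ for all $t\le T$, with probability at least $1-e^{-L}$. This matrix leads the cue $\xi^a$ to $S\xi^a\ne\xi^a$. ∎

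**Kernels that satisfy the conditions.**

*Proof of Proposition 4.* Choose $c_1\in(\theta,1)$ and $c_0=-\alpha c_1/(1-\alpha)$. Then $\langle c\rangle=0$, and (H3) holds. Take four distinct rates $b_m$ and put $A_m^+=A_m^-$. With $a=1-c$, the function $\phi(c)=c+r(c)$ is an arbitrary cubic in $a$ divided by $a\prod_m(a+b_m)$. By Hermite interpolation, we can arrange $\phi(c_i)=c_i$ and $\phi'(c_i)=0$ for $i=0,1$. This gives (H1).

Now $\hat K$ is even, so $\rho_+=\rho_-$. Let $c,c'$ be independent, each equal to $c_1$ with probability $\alpha$ and to $c_0$ otherwise, and put $a'=1-c'$. Symmetrizing (5) and using the scalar case of (15),

$$\rho_++\rho_-=\mathbb E\,\frac1\pi\int\frac{(a+a')\hat K(\omega)\,d\omega}{(a^2+\omega^2)(a'^2+\omega^2)}=\mathbb E\,\frac{\phi(c)-\phi(c')}{c-c'}=2\alpha(1-\alpha).$$

Here the quotient means $\phi'(c)$ when $c=c'$. The result is at most $1/2<1-\kappa$, which gives (H2). The roots $c_0,c_1$ are simple and the inequalities are strict, so all three conditions survive small changes of the kernel.

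In our units, the kernel of Wei and Koulakov has $(b_1,A_1^+)=(0.1,0.1)$ and $(b_2,A_2^-)=(0.05,-0.06)$, with the other amplitudes zero. We have $r(0)>0$, $r(0.1)<0$, $r(0.95)>0$, and $r(c)\to-\infty$ as $c\uparrow1$. The equation $r=0$ is the quartic

$$a(1-a)(a+0.1)(a+0.05)-0.04a+0.001=0,$$

which also has a root with $a<0$. All four roots are therefore simple, and (H1) holds with $c_0\in(0,0.1)$ and $c_1\in(0.95,1)$. Condition (H3) holds for small $\alpha$ when $\theta\le1/2$.

At $\alpha=0$, put $a=1-c_0>0.9$. An exponential of unit amplitude and rate $b$ contributes

$$\frac1{2a^2(a+b)}\qquad\text{and}\qquad\frac1{2a^2(a+b)}+\frac1{a(a+b)^2}$$

to the two numbers $\rho_\pm$, in an order that depends on its side of the kernel. Thus $|\rho_+|+|\rho_-|\le0.16\cdot2/a^3<0.44$. By continuity, (H2) holds for small $\alpha$. ∎
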